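# How Many Prices Does the ISO Need? Near-Minimal Bidding Schemes for Linear-Quadratic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each of $T$ periods, an Independent System Operator (ISO) must balance agents with private linear stochastic dynamics and quadratic costs against an inflexible load whose forecast changes over time. Re-clearing every future price in every period is optimal, but takes about $T^2/2$ prices. For every such economy and every $\alpha>1$, we determine within a factor of two how many real numbers the ISO must broadcast to keep the cost within a factor $\alpha$ of the centralized optimum under all noise laws. The answer is an explicit spectral sum formed from the slopes of the aggregate bids.

The upper bound is attained by one round of bidding per period, among compliant agents, on forward products chosen beforehand from those slopes. The lower bound holds for every differentiable signaling scheme, even if the ISO observes everything. When advance notice raises the price sensitivity of demand by a bounded factor, an average of $O(1/\varepsilon)$ prices per period gives relative loss $\varepsilon$, for any horizon and any number of agents. For stationary one-state storage agents, $O(\log^2(1/\varepsilon))$ suffice. Both orders are optimal for long horizons.

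## I. Introduction

We consider a grid operator that coordinates generators, loads and storage devices through prices. When these agents are dynamic systems, what they should do now depends on what electricity will cost later. Every revision of a wind forecast, and every disturbance to an agent, changes the correct price of all the remaining periods.

Singh, Kumar and Xie [1], [2] showed that linear quadratic Gaussian (LQG) agents can nevertheless be coordinated optimally without contingent markets. In every period their ISO iterates with the agents until the whole curve of future prices clears. They emphasize that clearing only the current period is not enough.

Real markets lie between these extremes, and trade a limited number of products at selected times. This raises a design problem. How many prices does a given system need, for which products, and when?

Our main results are as follows. They concern linear dynamics, compliant agents, and an inflexible load whose forecast revisions may have any law. Costs are quadratic in the first four results. We count what is broadcast during operation, and exclude the one-time design and announcement of the products.

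1. Any differentiable signaling scheme can be replaced by a one-round bidding scheme with the same worst-case efficiency and no more broadcasts in any period (Theorem 1).
2. For every economy, the least total number of broadcasts that guarantees cost ratio $\alpha$ lies between $D(\alpha)/2$ and $D(\alpha)$, where $D$ is given by (8). An explicit auction calendar meets the upper bound (Theorem 2).
3. For a suitable Gaussian law, tracking the optimal dispatch with relative mean-square error $\varepsilon\le1/4$ takes at least $D(1+\varepsilon)/50$ bits. This holds for arbitrary encodings, even when the law is known (Theorem 3).
4. For stationary one-state storage agents and $T\ge1/\varepsilon$, the worst-case number of prices per period is $\Theta(\log^2(1/\varepsilon))$ (Theorem 4).
5. The factor-two formula also holds for smooth, strongly convex costs in the small-noise limit (Theorem 5).

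As an illustration, suppose that advance notice at most doubles the sensitivity of each period's demand to its own price. Exact optimality can then require all $T(T+1)/2$ prices. An average of fewer than 16 per period always comes within 5% of the optimum.

## II. System Model

We start from the LQG model of [1]. We allow time variation, cross terms and non-Gaussian noise, and we add an inflexible agent.

1. *Time and randomness.* The periods are $t=0,\dots,T-1$. The information of all agents together is a filtration $\mathcal F_t$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\mathbb E_{-1}=0$. All random variables are square integrable.

2. *Flexible agents.* Agent $i\in\{1,\dots,M\}$ observes its state $X_i(t)$, which may have any finite dimension. It consumes $U_i(t)\in\mathbb R$, with negative values meaning supply, and
$$X_i(t+1)=A_{i,t}X_i(t)+B_{i,t}U_i(t)+N_i(t).$$
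The noise $N_i(t)$ is $\mathcal F_{t+1}$-measurable and $\mathbb E_tN_i(t)=0$. Different agents' noises may be correlated.

3. *Costs.* The one-step cost $c_{i,t}(x,u)$ is a nonnegative quadratic form with $c_{i,t}(0,1)>0$. The terminal cost $c_{i,T}(x)$ is a nonnegative quadratic form.

4. *The inflexible agent.* Agent $0$ represents fixed demand less renewable generation. Its consumption $U_0=(U_0(0),\dots,U_0(T-1))$ is adapted and uncontrolled. At time $t$ it privately knows the forecast $\mathbb E_tU_0$.

5. *Energy balance.* We require $\sum_{i=0}^MU_i(t)=0$ almost surely for every $t$.

An *economy* is a list of dynamics and costs for the flexible agents. A *noise law* is a joint law of the initial states, noises and forecasts.

Let $e_0,\dots,e_{T-1}$ be the standard basis of $\mathbb R^T$. Put $V_t=\operatorname{span}\{e_s:s\ge t\}$ and $V_T=\{0\}$. A *matrix on $V_t$* is a symmetric $T\times T$ matrix whose range lies in $V_t$. Its inverse and determinant are taken on $V_t$, and an empty determinant equals $1$.

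## III. The ISO Problem

The operating cost is
$$J=\mathbb E\sum_{i=1}^M\Big[\sum_{t=0}^{T-1}c_{i,t}(X_i(t),U_i(t))+c_{i,T}(X_i(T))\Big].$$
Let $J^\star$ be its minimum over all balanced $\mathcal F_t$-adapted controls.

**Definition 1.** A *scheme* with counts $K_0,\dots,K_{T-1}$ operates as follows. At time $t$ the ISO broadcasts $m(t)\in\mathbb R^{K_t}$, a function of all states and forecasts up to time $t$. Each flexible agent then chooses $U_i(t)$ as a function of its own state history and of $m(0),\dots,m(t)$. These functions are differentiable. They may depend on the economy, but not on the noise law.

The scheme is *$\alpha$-efficient* if, under every noise law, it balances and achieves $J\le\alpha J^\star$. We write $K^\star(\alpha)$ for the least value of $\sum_tK_t$ over $\alpha$-efficient schemes.

This class is deliberately wide, since it is the class against which we prove lower bounds. The ISO sees everything, and its messages may be prices, forecasts or individual dispatch instructions. Some regularity is needed to prevent many numbers from being packed into the digits of one.

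## IV. Problem Statement, Key Questions and Goals

1. *Are prices the right signals?* We ask whether an ISO that sees only sums of bids must broadcast more than one that sees everything.
2. *How large is an approximately sufficient statistic?* We seek $K^\star(\alpha)$ for each individual economy, together with a market that nearly attains it.
3. *How does it scale?* We ask when the number of prices per period stays bounded as the horizon and the population grow.

## V. Related Works

The closest works are [1], [2], whose certainty-equivalent bids we retain. They establish the optimality of the full price curve and do not bound the number of prices needed. Ma and Kumar [3] treat incentives for LQG agents. Hübner [4] studies the design of state-contingent electricity auctions.

Counting real messages under a regularity condition goes back to Hurwicz and to Mount and Reiter [5]; see also Jordan [6]. That theory shows that competitive prices form a minimal message space for exact efficiency in static exchange economies. Nisan and Segal [7] relate communication to supporting prices. Cummings et al. [8] count the bits that an informed coordinator must broadcast in static problems. Theorem 1 is an approximate and dynamic counterpart of the minimality of prices.

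The trade-off between information rate and LQG cost under a given noise law is studied in [9], [10]. Siami, Olshevsky and Jadbabaie [11] construct sparse actuator schedules that approximate a controllability Gramian.

Our upper bound borrows two ideas: counting updates with a determinant, as in rarely switching bandit algorithms [12], and refreshing only the drifted eigendirections of a matrix, as in [13]. The numbers $\delta_{t,j}$ below are a block, reverse-time form of online leverage scores [14]. The geometric nodes in Section X follow Newman [15]. We are not aware of an earlier characterization, economy by economy, of the number of prices a dynamic market needs.

## VI. A Profile Representation of the Agents

The Riccati recursion, started from $\frac12x^\top P_{i,T}x=c_{i,T}(x)$, gives matrices $P_{i,t}\succeq0$, gains $\Gamma_{i,t}$ and numbers $\rho_{i,t}>0$ such that
$$c_{i,t}(x,u)+\tfrac12(A_{i,t}x+B_{i,t}u)^\top P_{i,t+1}(A_{i,t}x+B_{i,t}u)=\tfrac12x^\top P_{i,t}x+\tfrac12\rho_{i,t}(u-\Gamma_{i,t}x)^2 .$$
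Take $w_i(t)=\sqrt{\rho_{i,t}}\,(U_i(t)-\Gamma_{i,t}X_i(t))$ as the new control. Collect these in $w(t)\in\mathbb R^M$ and $w\in\mathbb R^{MT}$. Summing the identity gives
$$J=J^{\rm free}+\tfrac12\mathbb E|w|^2, \tag{1}$$
where $J^{\rm free}\ge0$ does not depend on the controls. It vanishes if the flexible agents start at zero and have no noise.

By linearity, agent $i$'s consumption vector is
$$U_i=\sum_t\big(g_{i,t}w_i(t)+d_{i,t}\big).$$
The deterministic *profile* $g_{i,t}\in V_t$ records the present and later consumption caused by a unit deviation at time $t$. Its $t$-th entry is $\rho_{i,t}^{-1/2}$. The vector $d_{i,t}\in V_t$ is linear in $N_i(t-1)$, or in $X_i(0)$ when $t=0$.

For agent $0$, put $d_{0,t}=\mathbb E_tU_0-\mathbb E_{t-1}U_0\in V_t$. The *news* $d_t=\sum_{i=0}^Md_{i,t}$ is $\mathcal F_t$-measurable, and $\mathbb E_{t-1}d_t=0$. Write $G_t=[g_{1,t}\cdots g_{M,t}]$ and $G=[G_0\cdots G_{T-1}]$. Energy balance becomes
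$$Gw+\sum_td_t=0. \tag{2}$$

Define
$$H_t=\sum_{s\ge t}G_sG_s^\top,\qquad H_T=0.$$
The vectors $g_{1,s}$, $s\ge t$, form a triangular basis of $V_t$, so $H_t$ is positive definite on $V_t$.

These matrices are the slopes of the bids in [1]. Given a price curve $\lambda\in\mathbb R^T$ at time $t$, agent $i$ ignores future noise and minimizes its remaining cost plus its payment. It therefore plans $w_i(s)=-g_{i,s}^\top\lambda$ for $s\ge t$. Let $u_i$ be its vector of past and planned consumption, and let $u_0=\mathbb E_tU_0$. The planned imbalance is
$$z=\sum_{i=0}^Mu_i=\sum_{s\le t}d_s+\sum_{s<t}G_sw(s)-H_t\lambda. \tag{3}$$
The ISO can thus measure each $H_t$ beforehand from the total response to test prices. It needs no individual model and no noise statistics.

**Lemma 1.** The optimal control is $w^\star(t)=-G_t^\top\sum_{s\le t}H_s^{-1}d_s$, and
$$J^\star=J^{\rm free}+\tfrac12\sum_t\mathbb E\,d_t^\top H_t^{-1}d_t .$$

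*Proof.* An adapted $w$ is the sum of the orthogonal increments $w^t=\mathbb E_tw-\mathbb E_{t-1}w$. The increment $w^t$ vanishes at times before $t$, and (2) is equivalent to $Gw^t=-d_t$ for all $t$. The least-norm solution with this support is $w^t(s)=-G_s^\top H_t^{-1}d_t$ for $s\ge t$. Its squared norm is $d_t^\top H_t^{-1}d_t$. These solutions are the increments of $w^\star$. ∎

Let
$$0=\beta_{t,1}<\beta_{t,2}\le\dots\le\beta_{t,T-t}\le1$$
be the eigenvalues of $H_t^{-1}H_{t+1}$ on $V_t$, and put $\delta_{t,j}=1-\beta_{t,j}$. Thus $\delta_{t,j}$ is the fraction of the system's flexibility in the $j$-th eigendirection that expires during period $t$. The nonzero $\delta_{t,j}$ are the nonzero eigenvalues of $G_t^\top H_t^{-1}G_t$.

**Lemma 2.** Let $F$ and $F'$ be positive definite matrices on $V_t$ and $V_{t+1}$ respectively. On $V_t$, the matrix $F^{-1}F'$ has a simple zero eigenvalue with eigenvector $e_t$. Its other eigenvalues are positive and have product $F(t,t)\det F'/\det F$.

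*Proof.* The matrix is similar to the positive semidefinite matrix $F^{-1/2}F'F^{-1/2}$. Its first column is zero. Its lower diagonal block is the lower block of $F^{-1}$ multiplied by $F'$. By the Schur complement formula, that block of $F^{-1}$ has determinant $F(t,t)/\det F$. ∎

Applying the lemma in each period and telescoping gives
$$\prod_t\prod_{j\ge2}\beta_{t,j}=\frac{\prod_tH_t(t,t)}{\det H_0}. \tag{4}$$

## VII. One-Round Bidding Schemes

A *one-round bidding scheme* is specified by two $T\times K_t$ matrices $S_t,S_t'$ for each period. Everyone keeps a common price curve $\lambda$, initially zero. Each period has two steps.

*Bid Update.* Each agent $i=0,\dots,M$ forms its plan $u_i$ at the standing curve and submits the $K_t$ numbers $S_t^\top u_i$.

*Price Update.* The ISO broadcasts their sum $\pi=S_t^\top z$, and the curve becomes $\lambda+S_t'\pi$. Each flexible agent applies the first input of its plan at the new curve.

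This is a scheme in the sense of Definition 1. We show that its best possible performance, and that of all schemes, is described by a matrix approximation problem.

**Definition 2.** An *$\alpha$-chain* is a sequence of matrices $\hat H_t$ on $V_t$, with $\hat H_T=0$, such that
$$\alpha^{-1}H_t\preceq\hat H_t\preceq H_t,\qquad \hat H_{t+1}\preceq\hat H_t .$$

**Theorem 1.** For every economy, every $\alpha\ge1$ and all counts $K_t$, the following are equivalent.

(i) Some scheme with counts at most $K_t$ is $\alpha$-efficient.

(ii) Some $\alpha$-chain has $\operatorname{rank}(\hat H_t-\hat H_{t+1})\le K_t$ for all $t$.

(iii) Some one-round bidding scheme with counts at most $K_t$ is $\alpha$-efficient.

*Proof.* Clearly (iii) implies (i).

*(i) implies (ii).* Let the flexible agents start at zero and have no noise. Then $J^{\rm free}=0$, and all news comes from agent $0$. The broadcast $m(t)$ is a differentiable function of $d_0,\dots,d_t$. The control $w(t)$ is a differentiable function of $m(0),\dots,m(t)$. With no news we have $J^\star=0$, which forces $w=0$. All derivatives below are taken along this no-news trajectory.

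Let $W_t\subset\mathbb R^{MT}$ be the span of the columns of $\partial w/\partial m(s)$ for $s\ge t$. These spaces decrease with $t$, and $\dim W_t-\dim W_{t+1}\le K_t$. Every vector in $W_t$ vanishes at times before $t$. Let $O_t$ be the orthogonal projection onto $W_t$, and put
$$\hat H_t=GO_tG^\top .$$
Then $\hat H_{t+1}\preceq\hat H_t\preceq H_t$, and the rank condition holds.

It remains to bound $\hat H_t$ from below. Fix $v\in V_t$. Take $d_t=\sigma\xi v$, with $\xi$ standard normal, and no other news. By the chain rule, $w/\sigma\to\xi y$ as $\sigma\to0$, for some $y\in W_t$. Balance gives $Gy=-v$. Efficiency, Lemma 1 and Fatou's lemma give $|y|^2\le\alpha\,v^\top H_t^{-1}v$.

Since $v$ was arbitrary, $GW_t=V_t$, and so $\hat H_t$ is invertible on $V_t$. The least squared norm of a solution of $Gy=-v$ in $W_t$ is $v^\top\hat H_t^{-1}v$. Hence $\hat H_t^{-1}\preceq\alpha H_t^{-1}$, as required.

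*(ii) implies (iii).* Define
$$E_t=\{\hat H_ty:\ y\in V_t,\ \hat H_ty=\hat H_{t+1}y\}.$$
This subspace has codimension at most $K_t$ in $V_t$, and it lies in $V_{t+1}$. For $z=\hat H_ty\in E_t$,
$$z^\top\hat H_t^{-1}z=y^\top z=z^\top\hat H_{t+1}^{-1}z. \tag{5}$$

The form $\Phi_t(z)=z^\top(\hat H_t^{-1}-H_t^{-1})z$ is positive semidefinite. Therefore $E_t$ and its $\Phi_t$-orthogonal complement together span $V_t$. Choose a complement of $E_t$ inside the latter, and let $\Pi_t$ be the projection onto $E_t$ along it. Then $\Phi_t(\Pi_tz)\le\Phi_t(z)$. The map $H_t^{-1}(I-\Pi_t)$ on $V_t$ has rank at most $K_t$. Factor it as $S_t'S_t^\top$ and use these matrices in the bidding scheme.

Suppose the earlier periods have balanced, so that $z\in V_t$. By (3), the Price Update replaces $z$ by $\Pi_tz\in V_{t+1}$. Hence period $t$ also balances.

To bound the cost, consider
$$\Psi_t(\lambda,z)=\lambda^\top H_t\lambda+2\lambda^\top z+z^\top\hat H_t^{-1}z=(H_t\lambda+z)^\top H_t^{-1}(H_t\lambda+z)+\Phi_t(z).$$
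We follow this quantity through one period.

- The Price Update preserves $H_t\lambda+z$ and does not increase $\Phi_t$. It therefore does not increase $\Psi_t$.
- The agents then apply $w(t)=-G_t^\top\lambda$. Now $z\in E_t$, so (5) gives $\Psi_t(\lambda,z)=|w(t)|^2+\Psi_{t+1}(\lambda,z)$.
- If $t<T-1$, the next period begins with imbalance $z+d_{t+1}$, by (3). This increases $\mathbb E\Psi_{t+1}$ by $\mathbb E\,d_{t+1}^\top\hat H_{t+1}^{-1}d_{t+1}$.

Initially $(\lambda,z)=(0,d_0)$, and finally $\Psi_T=0$. Therefore
$$\mathbb E|w|^2\le\sum_t\mathbb E\,d_t^\top\hat H_t^{-1}d_t\le\alpha\sum_t\mathbb E\,d_t^\top H_t^{-1}d_t. \tag{6}$$
By (1) and Lemma 1,
$$J-J^{\rm free}\le\alpha\,(J^\star-J^{\rm free}), \tag{7}$$
which implies $J\le\alpha J^\star$. ∎

## VIII. The Number of Prices

For $\alpha>1$ define
$$D(\alpha)=\sum_{t=0}^{T-1}\sum_{j=1}^{T-t}\min\{1,x_{t,j}\},\qquad x_{t,j}=\log_\alpha\frac1{\beta_{t,j}}, \tag{8}$$
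where $x_{t,1}=\infty$. A direction whose flexibility falls by a factor of at least $\alpha$ in one period counts as one price. A direction that decays more slowly counts as a fraction of a price.

**Theorem 2.** For every economy and every $\alpha>1$,
$$\tfrac12D(\alpha)\le K^\star(\alpha)\le D(\alpha).$$
Algorithm 1 is $\alpha$-efficient and uses at most $D(\alpha)$ prices.

> **Algorithm 1**
>
> *Design.* Set $\hat H_T=0$. For $t=T-1,\dots,0$:
>
> 1. Find an $H_t$-orthonormal basis $s_1,\dots,s_{T-t}$ of $V_t$ with $\hat H_{t+1}s_j=\gamma_jH_ts_j$ and $\gamma_1\le\gamma_2\le\cdots$.
> 2. Let $K_t$ be the number of $\gamma_j$ below $1/\alpha$. Put $S_t=[s_1\cdots s_{K_t}]$.
> 3. Set $\hat H_t=\hat H_{t+1}+\sum_{j\le K_t}(1-\gamma_j)H_ts_js_j^\top H_t$.
>
> *Operation.* Set $\lambda=0$. For $t=0,\dots,T-1$:
>
> 1. Each agent submits $S_t^\top u_i$.
> 2. The ISO broadcasts the sum $\pi$, and $\lambda$ becomes $\lambda+S_t\pi$.
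> 3. Each flexible agent applies the first input of its plan at $\lambda$.

Each column of $S_t$ defines a product, namely a weighted total of present and future consumption. The first is the spot product, since $s_1$ is a multiple of $e_t$. Because $S_t^\top H_tS_t=I$, the update makes $S_t^\top z=0$. Thus $\pi$ clears these products without iteration.

*Proof of Theorem 2.*

*Efficiency.* Assume inductively that $\hat H_{t+1}$ is positive definite on $V_{t+1}$ and that $\hat H_{t+1}\preceq H_{t+1}$. By the min-max principle, $\gamma_j\le\beta_{t,j}\le1$. Design step 3 resets the eigenvalues below $1/\alpha$ to $1$ and leaves the others unchanged. The algorithm therefore produces an $\alpha$-chain.

In the coordinates $s_j^\top z$, the form $\Phi_t$ is diagonal and $E_t=\{z\in V_t:S_t^\top z=0\}$. We may thus take $\Pi_t=I-H_tS_tS_t^\top$ in the proof of Theorem 1. This gives $S_t'=S_t$, so (7) holds for Algorithm 1.

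*Upper bound.* Put $\phi_t=\log_\alpha(\det H_t/\det\hat H_t)\ge0$. Fix $t$, and write $y_j=\log_\alpha(1/\gamma_j)\ge x_{t,j}$. By construction, $\phi_t=\sum_{j>K_t}y_j$. Lemma 2, applied to $(H_t,\hat H_{t+1})$ and to $(H_t,H_{t+1})$, gives
$$\sum_{j\ge2}y_j=\phi_{t+1}+\sum_{j\ge2}x_{t,j}.$$
Consequently
$$\phi_t-\phi_{t+1}=\sum_{2\le j\le K_t}(x_{t,j}-y_j)+\sum_{j>K_t}x_{t,j}.$$
For $2\le j\le K_t$ we have $y_j\ge\max\{1,x_{t,j}\}$, and hence $x_{t,j}-y_j\le\min\{1,x_{t,j}\}-1$. For $j>K_t$ we have $x_{t,j}\le y_j\le1$. Since $\min\{1,x_{t,1}\}=1$,
$$K_t+\phi_t-\phi_{t+1}\le\sum_j\min\{1,x_{t,j}\}.$$
Summing over $t$ and using $\phi_T=0\le\phi_0$ gives $\sum_tK_t\le D(\alpha)$.

*Lower bound.* By Theorem 1 it suffices to consider an arbitrary $\alpha$-chain. Put $K_t=\operatorname{rank}(\hat H_t-\hat H_{t+1})\ge1$ and $K=\sum_tK_t$. Let $\hat\beta_{t,j}$ be the eigenvalues of $\hat H_t^{-1}\hat H_{t+1}$ in increasing order.

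The rank condition gives $\hat\beta_{t,j}=1$ for $j>K_t$. The min-max principle gives $\hat\beta_{t,j}\ge\beta_{t,j}/\alpha$ for all $j$. Identity (4) also holds for the chain. Since $\hat H_t(t,t)\le H_t(t,t)$ and $\det\hat H_0\ge\alpha^{-T}\det H_0$,
$$\alpha^{-(K-T)}\prod_t\prod_{2\le j\le K_t}\beta_{t,j}\ \le\ \prod_t\prod_{j\ge2}\hat\beta_{t,j}\ =\ \frac{\prod_t\hat H_t(t,t)}{\det\hat H_0}\ \le\ \alpha^T\prod_t\prod_{j\ge2}\beta_{t,j}.$$
Cancelling common factors and taking logarithms yields
$$\sum_t\sum_{j>K_t}x_{t,j}\le K. \tag{9}$$
The remaining $K$ terms of (8) are each at most $1$. Hence $D(\alpha)\le2K$. ∎

Define
$$\kappa=\max_t\frac{H_0(t,t)}{H_t(t,t)}.$$
The numerator is the sensitivity of demand in period $t$ to its own price when that price is announced at the outset. The denominator is the same sensitivity when the price is announced at time $t$.

**Corollary 1.** For every economy and every $\alpha>1$:

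(a) $K^\star(1)=\sum_t\operatorname{rank}G_t$.

(b) $K^\star(\alpha)\le T\,(1+\log_\alpha\kappa)$.

(c) An $\alpha$-efficient scheme that broadcasts one number per period must have $\alpha^T\ge\det H_0/\prod_tH_t(t,t)$.

*Proof.* The only $1$-chain is $H_t$ itself, which proves (a). By (4) and Hadamard's inequality,
$$\sum_t\sum_{j\ge2}x_{t,j}=\log_\alpha\frac{\det H_0}{\prod_tH_t(t,t)}\le T\log_\alpha\kappa .$$
This proves (b). Part (c) is (9) with $K_t=1$. ∎

Parts (a) and (c) make precise the warning in [1] about clearing one period at a time. One price per period can be exactly optimal if and only if, in each period, all agents' profiles are parallel.

For costs $\frac12(x^\top Q_ix+R_iu^2)$ as in [1], agent $i$'s cost has Hessian at least $R_iI$ in its input sequence. Its contribution to $H_0$ is the inverse of that Hessian. Its contribution to $H_t(t,t)$ is $1/\rho_{i,t}$. It follows that
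$$\kappa\le\max_{i,t}\big(1+B_{i,t}^\top P_{i,t+1}B_{i,t}/R_i\big).$$
This bound is a maximum over individual agents. For stabilizable time-invariant agents it stays bounded as $T$ grows.

For $\alpha=1+\varepsilon$ with $0<\varepsilon\le1$, we will use
$$\min\{1,\delta_{t,j}/\varepsilon\}\le\min\{1,x_{t,j}\}\le4\min\{1,\delta_{t,j}/\varepsilon\}. \tag{10}$$
This follows from $\varepsilon/2\le\ln(1+\varepsilon)\le\varepsilon$, from $-\ln(1-\delta)\ge\delta$, and from $-\ln(1-\delta)\le2\delta$ for $\delta\le1/2$.

**Example (loads with rebound).** Let agent $k$ consume $U_k(t)=w_k(t)-w_k(t-k)$ at cost $\frac12\sum_tw_k(t)^2$. Its state holds the last $k$ values of $w_k$. Any curtailment is thus made up $k$ periods later. Here $g_{k,t}=e_t-e_{t+k}$, with $e_s=0$ for $s\ge T$. Hence $\kappa\le2$ and $H_t\preceq4MI$.

If $M=T$, then $\operatorname{rank}G_t=T-t$, so $K^\star(1)=T(T+1)/2$. Exact optimality needs the full price curve in every period.

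Now let $\varepsilon\le1/4$, $M=\lfloor1/(4\varepsilon)\rfloor$ and $T\ge2M$. For $t<T-M$ we have $G_t^\top G_t\succeq I$, so $M$ of the $\delta_{t,j}$ are at least $1/(4M)\ge\varepsilon$. Theorem 2 and (10) give
$$K^\star(1+\varepsilon)\ge\tfrac12M(T-M)\ge\frac{T}{32\varepsilon}.$$
The order $1/\varepsilon$ in Corollary 1(b) is therefore optimal.

## IX. Arbitrary Signals and a Known Noise Law

Definition 1 excludes quantized and event-triggered signals, as well as schemes tuned to the noise law. We now give a lower bound that covers them.

Finitely many bits cannot balance Gaussian news exactly, so we restate the goal. The control $w^\star$ is the least-norm point of the affine set of balanced adapted controls. Every control in that set satisfies $\mathbb E|w|^2=\mathbb E|w^\star|^2+\mathbb E|w-w^\star|^2$. When $J^{\rm free}=0$, the condition $J\le(1+\varepsilon)J^\star$ is therefore equivalent to
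$$\mathbb E|w-w^\star|^2\le\varepsilon\,\mathbb E|w^\star|^2. \tag{11}$$
We keep (11), and waive balance and causality.

**Theorem 3.** For every economy and every $0<\varepsilon\le1/4$, there is a Gaussian noise law, with only agent $0$ noisy, under which every random vector $w$ satisfying (11) has mutual information
$$I(w;w^\star)\ge D(1+\varepsilon)/50\quad\text{bits}.$$
In particular, if the flexible agents act on discrete broadcasts and on independent randomness, the broadcasts have at least this entropy.

*Proof.* Let $L$ be block lower triangular, with blocks $L_{ts}=G_t^\top H_s^{-1}G_s$ for $t\ge s$. Let $\Delta$ be its block diagonal part. The nonzero eigenvalues of $\Delta$ are the nonzero $\delta_{t,j}$. For $t\ge s$,
$$(L^\top L)_{ts}=G_t^\top H_t^{-1}\Big(\sum_{r\ge t}G_rG_r^\top\Big)H_s^{-1}G_s=L_{ts}.$$
Thus $L^\top L=L+L^\top-\Delta$. With $\tau=4\varepsilon$, it follows that
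$$(\tau I+L)^\top(\tau I+L)=\tau(\tau I+\Delta)+(1+\tau)L^\top L. \tag{12}$$

Let the flexible agents start at zero. Take $d_t=G_t\eta(t)$, where $\eta$ is centered Gaussian with covariance $(\tau I+\Delta)^{-1}$. The blocks $\eta(t)$ are independent, so this is a valid noise law. By Lemma 1, $w^\star=-L\eta$. Put $\Theta=\sum_{t,j}\ln(1+\delta_{t,j}/\tau)$. Since $L^\top L$ has block diagonal part $\Delta$,
$$\mathbb E|w^\star|^2=\sum_{t,j}\frac{\delta_{t,j}}{\tau+\delta_{t,j}}\le\Theta .$$

Let $Y=w^\star+\sigma Z$, where $Z$ is standard normal and independent of $(w,w^\star)$, and $\sigma^2=\tau/(1+\tau)$. Block triangularity gives $\det(\tau I+L)=\det(\tau I+\Delta)$. By (12), measured in nats,
$$I(w^\star;Y)=\tfrac12\ln\det\big(I+\sigma^{-2}(\tau I+\Delta)^{-1}L^\top L\big)=\tfrac12\Theta .$$
Gaussian vectors maximize entropy for a given second moment. Hence
$$I(w^\star;Y\mid w)\le h(w^\star-w+\sigma Z)-h(\sigma Z)\le\frac{\mathbb E|w^\star-w|^2}{2\sigma^2}\le\frac{\varepsilon(1+\tau)}{2\tau}\Theta\le\frac\Theta4 .$$
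The chain rule gives $I(w^\star;Y)\le I(w^\star;w)+I(w^\star;Y\mid w)$, so $I(w^\star;w)\ge\Theta/4$.

Finally, $\ln(1+\delta/(4\varepsilon))\ge\ln(5/4)\min\{1,\delta/\varepsilon\}$. By (10), the information is at least $D(1+\varepsilon)\log_2(5/4)/16$ bits, and $\log_2(5/4)/16>1/50$. ∎

## X. The Case of Storage Systems

A *stationary storage agent* has a scalar state with
$$X(t+1)=aX(t)+U(t)+N(t),\qquad 0\le a\le1 .$$
Its one-step cost is $\frac12(qx^2+ru^2)$, with $q\ge0$ and $r>0$. Its terminal cost is $\frac12Px^2$, where $P\ge0$ solves $P=q+a^2rP/(r+P)$. The parameters may differ arbitrarily between agents. This is a common linear model of batteries and thermal loads.

**Theorem 4.** There are absolute constants $c,C>0$ such that, for $0<\varepsilon\le1/2$:

(a) Every economy of stationary storage agents satisfies $K^\star(1+\varepsilon)\le C\,T\ln^2(1/\varepsilon)$.

(b) For every $T\ge1/\varepsilon$, some such economy satisfies $K^\star(1+\varepsilon)\ge c\,T\ln^2(1/\varepsilon)$.

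*Proof.* An agent's closed-loop pole is $\mu=ar/(r+P)\in[0,a]$. Its profiles are
$$g_t=(r+P)^{-1/2}\Big(e_t-(a-\mu)\sum_{k\ge1}\mu^{k-1}e_{t+k}\Big).$$

*(a)* We claim that for all $t$ and all integers $n\ge1$,
$$\delta_{t,j}\le16\cdot2^{-n}\qquad\text{whenever } j>n(n+1). \tag{13}$$
Relabel period $t$ as period $0$, and extend price curves by zero beyond the horizon. Consider the curves $\lambda$ for which $\hat\lambda(\zeta)=\sum_s\lambda_s\zeta^s$ vanishes to order at least $n$ at each point $\zeta_k=1-2^{-k}$, $k=0,\dots,n$. They form a subspace of codimension at most $n(n+1)$, which is the same for every agent.

Fix an agent, and put $y_s=(r+P)^{1/2}g_s^\top\lambda$. It suffices to show that $y_0^2\le16\cdot2^{-n}|y|^2$ on this subspace. Summing over agents then gives $|G_0^\top\lambda|^2\le16\cdot2^{-n}\lambda^\top H_0\lambda$, and (13) follows from the min-max principle.

The formula for the profiles gives $y_s-\mu y_{s+1}=\lambda_s-a\lambda_{s+1}$. Write $\hat y(\zeta)=\sum_sy_s\zeta^s$. Since $\lambda_0=0$,
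$$f(\zeta):=\sum_s(y_s-\mu y_{s+1})\zeta^{s+1}=(\zeta-\mu)\hat y(\zeta)+\mu y_0=(\zeta-a)\hat\lambda(\zeta).$$
Thus $f(\mu)=\mu y_0$, and $f$ vanishes to order at least $n$ at each $\zeta_k$.

Let $\|\cdot\|$ denote the $\ell^2$ norm of the coefficients of a power series, so that $\|f\|\le2|y|$. We use two elementary facts. First, $|p(\zeta)|\le\|p\|/\sqrt{1-\zeta^2}$ for $0\le\zeta<1$, by Cauchy–Schwarz. Second, multiplication by $(\zeta-\zeta_k)/(1-\zeta_k\zeta)$ preserves the norm, since this factor has modulus one on the unit circle. There are three cases.

- *If $\mu\le1/2$:* Since $\lambda_0=\dots=\lambda_{n-1}=0$, the recursion gives $y_0=\mu^{n-1}y_{n-1}$. Hence $|y_0|\le2^{1-n}|y|$.
- *If $1/2<\mu<\zeta_n$:* Choose $k$ with $\zeta_k\le\mu<\zeta_{k+1}$. Then $(\mu-\zeta_k)/(1-\zeta_k\mu)\le1/2$. Dividing $f$ by the $n$-th power of the corresponding factor gives $\mu|y_0|\le2^{-n}\|f\|/\sqrt{1-\mu^2}\le2\cdot2^{-n/2}|y|$.
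- *If $\mu\ge\zeta_n$:* From $f(\zeta_n)=0$ we get $\mu|y_0|=(\mu-\zeta_n)|\hat y(\zeta_n)|\le2^{-n/2}|y|$.

In every case $|y_0|\le4\cdot2^{-n/2}|y|$, which proves (13).

Put $n_0=\lceil\log_2(1/\varepsilon)\rceil$. By (10) and (13), each period contributes to $D(1+\varepsilon)$ at most
$$n_0(n_0+1)+\sum_{n\ge n_0}2(n+1)\,\frac{64\cdot2^{-n}}{\varepsilon}=O(n_0^2).$$
Theorem 2 now gives (a).

*(b)* Let $n=\lfloor\ln(1/\varepsilon)/14\rfloor$. If $n=0$, the bound $K^\star\ge T$ suffices. Otherwise take $M=n^2$ agents with
$$a=1,\qquad\mu_k=\tanh(k/n),\qquad r_k=\mu_k,\qquad P_k=1-\mu_k,\qquad q_k=(1-\mu_k)^2 .$$
Each agent's profiles are truncated shifts of one sequence of $\ell^1$ norm $2$. Hence $H_t\preceq4n^2I$. Also $1-\mu_k\ge e^{-2n}$.

Let $b\in\mathbb R^M$ be a unit vector, and define $v_s=\sum_lb_l(1-\mu_l)\mu_l^s$ for $s\ge0$. The entries of $G_tb$ after period $t$ are $-v_0,\dots,-v_{T-t-2}$. Choose $k$ with $|b_k|\ge1/n$. The function
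$$p(\zeta)=\prod_{l\ne k}\frac{\zeta-\mu_l}{1-\mu_l\zeta}$$
has $\|p\|=1$, and
$$|p(\mu_k)|=\prod_{l\ne k}\tanh\frac{|k-l|}n\ge\exp\Big(2n\int_0^\infty\ln\tanh x\,dx\Big)=e^{-\pi^2n/4}.$$
Taking the inner product of $v$ with the coefficients of $p$ gives
$$|v|\ge|b_k|(1-\mu_k)|p(\mu_k)|\ge e^{-5n}.$$

The entries $v_s$ with $s\ge\ell$ have norm at most $n\exp(-\ell e^{-2n})$. This is at most $e^{-5n}/2$ once $\ell\ge7ne^{2n}$. Since $T\ge e^{14n}$, at least half of the periods satisfy $T-t-1\ge7ne^{2n}$.

In each such period, $|G_tb|\ge e^{-5n}/2$ for every unit vector $b$. Hence $n^2$ of the $\delta_{t,j}$ are at least
$$\frac{e^{-10n}}{16n^2}\ge e^{-14n}\ge\varepsilon .$$
Theorem 2 and (10) give $K^\star(1+\varepsilon)\ge n^2T/4$. ∎

## XI. The Case of Smooth Convex Costs

Keep the linear dynamics, but let the one-step and terminal costs be $C^2$, with Hessians between $c_0I$ and $C_0I$ for some $c_0>0$. Fix nominal initial states and a nominal inflexible load. Let $\bar J$ and $\bar\lambda$ be the optimal cost and prices of the noiseless problem. We regard $\bar\lambda$ as announced beforehand, as in a day-ahead market.

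Perturb the nominal data by $\sigma$ times a mean-zero noise law. Call a scheme *asymptotically $\alpha$-efficient* if, for every such law, it balances and
$$\limsup_{\sigma\to0}\sigma^{-2}(J-\bar J)\le\alpha\lim_{\sigma\to0}\sigma^{-2}(J^\star-\bar J).$$

**Theorem 5.** Let $\alpha>1$, and compute $D(\alpha)$ from the quadratic costs given by the Hessians along the nominal optimum. The limit on the right exists. The least value of $\sum_tK_t$ over asymptotically $\alpha$-efficient schemes lies between $D(\alpha)/2$ and $D(\alpha)$.

*Proof.* Write the deviations from the nominal trajectory as $\sigma(x,u)$. By nominal optimality, the first-order part of agent $i$'s cost is $-\sigma\bar\lambda^\top u_i$ plus a linear function of its noise. Under balance, the sum of these parts is linear in the noise and has mean zero.

Hence $\sigma^{-2}(J-\bar J)=\mathcal J_\sigma(u)$, where $\mathcal J_\sigma$ is the expected sum of the Taylor remainders divided by $\sigma^2$. These rescaled costs obey the same Hessian bounds. They converge to the quadratic costs locally uniformly, together with their gradients. Let $\mathcal J_0$ be the limiting functional. The feasible $u$ form an affine subspace of $L^2$ that does not depend on $\sigma$.

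Let $u^0$ minimize $\mathcal J_0$ on this subspace. Dominated convergence gives $\mathcal J_\sigma(u^0)\to\mathcal J_0(u^0)$, and $\nabla\mathcal J_\sigma(u^0)\to\nabla\mathcal J_0(u^0)$ in $L^2$. The latter gradient is orthogonal to all feasible directions. Strong convexity therefore gives
$$0\le\mathcal J_\sigma(u^0)-\min\mathcal J_\sigma\le\frac{\|\nabla\mathcal J_\sigma(u^0)-\nabla\mathcal J_0(u^0)\|^2}{2c_0}\to0 .$$
So the limit exists and equals the optimal cost of the quadratic economy.

For the upper bound, start from $\bar\lambda$ and use the products of Algorithm 1. In each period, broadcast the $\pi$ that makes $S_t^\top z=0$ for the agents' nonlinear certainty-equivalent plans. The spot product is included, so balance is exact. The resulting plans minimize the total deterministic cost and payment subject to $S_t^\top z=0$, with multiplier $\pi$.

By the Hessian bounds and the implicit function theorem, the rescaled plans and multipliers are $C^1$ in the data and Lipschitz uniformly in $\sigma$. They vanish at zero data and converge to their quadratic counterparts. By induction on $t$, the rescaled trajectory converges pointwise to that of Algorithm 1. It is also bounded by a constant times the norm of the noise. Dominated convergence and Theorem 2 give asymptotic $\alpha$-efficiency.

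For the lower bound, an asymptotically efficient scheme must produce the nominal optimum when there is no noise. Its rescaled controls then converge pointwise to those of its linearization, which is a balanced scheme with the same counts. By Fatou's lemma, the linearization is $\alpha$-efficient in the quadratic economy under all mean-zero laws. Only such laws were used in proving that (i) implies (ii) in Theorem 1. The lower bound of Theorem 2 therefore applies. ∎

With nonlinear bids, finding $\pi$ may take more than one round. Theorem 5 counts only the cleared prices.

## XII. Concluding Remarks

For linear-quadratic agents, the number of prices needed is determined, within a factor of two, by how fast the system's flexibility expires. Algorithm 1 opens a product when postponing its trade would raise the cost of absorbing an imbalance by more than the factor $\alpha$. No differentiable scheme with the same guarantee under all noise laws can use fewer than half as many broadcasts, even with full knowledge of the agents.

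The results have three limitations. The counts are totals over the horizon, and a single period may open many products. The products depend on the aggregate bid slopes, which must be measured beforehand. As in [1], agents treat the posted curve as their forecast and bid accordingly. The corresponding question for strategic agents, and for nonquadratic agents under large noise, remains open.

## References

[1] R. Singh, P. R. Kumar and L. Xie, "The ISO problem: Decentralized stochastic control via bidding schemes," arXiv:1510.00983, 2015.

[2] R. Singh, P. R. Kumar and L. Xie, "Decentralized control via dynamic stochastic prices: The Independent System Operator problem," arXiv:1605.08926, 2016.

[3] K. Ma and P. R. Kumar, "Incentive compatibility in stochastic dynamic systems," arXiv:1901.01978, 2019.

[4] T. Hübner, "On the design of stochastic electricity auctions," arXiv:2604.13603, 2026.

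[5] K. Mount and S. Reiter, "The informational size of message spaces," *J. Economic Theory*, vol. 8, pp. 161–192, 1974.

[6] J. S. Jordan, "The competitive allocation process is informationally efficient uniquely," *J. Economic Theory*, vol. 28, pp. 1–18, 1982.

[7] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *J. Economic Theory*, vol. 129, 2006.

[8] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth and Z. S. Wu, "Coordination complexity: Small information coordinating large populations," *Proc. ITCS*, 2016.

[9] T. Tanaka, P. Mohajerin Esfahani and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," *IEEE Trans. Automatic Control*, vol. 63, 2018.

[10] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Automatic Control*, vol. 64, 2019.

[11] M. Siami, A. Olshevsky and A. Jadbabaie, "Deterministic and randomized actuator scheduling with guaranteed performance bounds," *IEEE Trans. Automatic Control*, vol. 66, 2021.

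[12] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Proc. NIPS*, 2011.

[13] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan and Z. Song, "A faster interior point method for semidefinite programming," *Proc. FOCS*, 2020.

[14] M. B. Cohen, C. Musco and J. Pachocki, "Online row sampling," *Proc. APPROX*, 2016.

[15] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, pp. 11–14, 1964.
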